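\documentclass[12pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{itheorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\renewcommand{\theitheorem}{\Alph{itheorem}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{How much independence does the batch learner need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rivin computed the expected learning time $T^*$ of the \emph{batch
learning algorithm} under the hypothesis that all the concepts are
independent. We determine how far the hypothesis can be weakened. If
only every $r$ of the concepts are independent, the worst possible
error in his formula has order $\log^2T^*$ for $r=2$, order $1$ for
$r=3$, and order $1/T^*$ for each fixed $r\ge4$. These bounds are
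uniform in the number of concepts and in their overlaps. Four-wise
independence also determines the asymptotic distribution of the
learning time, at a rate which we find up to a constant factor, while
three-wise independence does not. For $n$ random overlaps whose
density behaves like $(1-x)^\beta$ at $1$, the worst error has order
$n^{(2-r)/(1+\beta)}$.
\end{abstract}
\maketitle

\section*{Introduction}
The sharp analysis of the batch learning algorithm in
\cite{riv1,riv2}, and its link with the moment zeta function, rest on
an \emph{independence hypothesis}. This hypothesis is very strong:
$n$ concepts can satisfy it only in a language with at least $2^n$
words. Rivin remarks that precise results should need some assumption
on correlations, and that this particular one is debatable. We ask
what remains when the concepts are only \emph{$r$-wise} independent,
for a fixed $r$. Here is the main result.

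\begin{itheorem}\label{A}
Let $T$ be the expected learning time of the batch learner for a
system of $r$-wise independent concepts, and let $T^*$ be the expected
time for independent concepts with the same overlaps. There is an
absolute constant $C$ such that:
\begin{itemize}
\item if $r=2$, then $|T-T^*|\le C\log^2(1+T^*)$;
\item if $r=3$, then $|T-T^*|\le C$;
\item if $r\ge4$, then $|T-T^*|\le C/T^*$.
\end{itemize}
None of these can be improved. For every $r\ge2$ there are $r$-wise
independent systems, with $T^*$ arbitrarily large, which satisfy the
reverse inequality with a constant $c_r>0$ in place of $C$.
\end{itheorem}

The difference between three and four is clearest in the distribution
of the learning time.

\begin{itheorem}\label{B}
Let $l_k$ be the probability of having learned the concept after $k$
words. As $k\to\infty$, the supremum of
$|l_k-\prod_{i=1}^n(1-p_i^k)|$ over all $n$, all overlaps $p_i$ and
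all $r$-wise independent systems with those overlaps is
\begin{itemize}
\item $\Theta(1)$, if $r\le3$;
\item $\Theta(k^{1-r}\log^rk)$, if $r\ge4$.
\end{itemize}
\end{itheorem}

Finally, the overlaps in \cite{riv1} are themselves random. In that
model each further degree of independence gains a power of $n$.

\begin{itheorem}\label{C}
Let the $n$ overlaps be drawn independently from a density $f$ with
$f(1-x)\sim cx^\beta$ as $x\to0$, where $c>0$ and $\beta>-1$. Fix
$r\ge2$, and let $\mathcal E_r$ be the supremum of $|T-T^*|$ over the
$r$-wise independent systems with these overlaps. Then
\[
\lim_{x\to\infty}\liminf_{n\to\infty}
\PP\left(\frac1x<\frac{\mathcal E_r}{n^{(2-r)/(1+\beta)}}<x\right)=1.
\]
\end{itheorem}

The paper is organized as follows. We recall the algorithm below, set
up the model in Section \ref{model}, and describe earlier work in
Section \ref{prev}. Section \ref{general} contains bounds suited to
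concepts which are hard to eliminate. Section \ref{easy} deals with
the remaining concepts, and it is there that the number four appears.
Sections \ref{three}--\ref{four} treat the three cases of Theorem
\ref{A} and complete the proof of Theorem \ref{B}. Theorem \ref{C} is
proved in Section \ref{random}, and Section \ref{compare} compares the
results with those for independent concepts.

\subsection*{Batch Learning}
A teacher produces independent random words, all referring to a
concept $R_0$. A word may also refer to some of the wrong concepts
$R_1,\dots,R_n$. The student \emph{eliminates} a concept as soon as he
hears a word which does not refer to it; until then the concept
\emph{survives}. The learning time $\tau$ is the number of words
needed to eliminate all the wrong concepts.

\section{The mathematical model}\label{model}
A word is a random vector $X\in\{0,1\}^n$, where $X_i=1$ means that it
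refers to $R_i$. We call the law of $X$ a \emph{system}. The
\emph{overlaps} are $p_i=\PP(X_i=1)$. We assume $0<p_i<1$, put
$q_i=1-p_i$, and number the concepts so that
\[
q_1\le q_2\le\dots\le q_n .
\]
For $S\subseteq\{1,\dots,n\}$ we write
\[
X_S=\prod_{i\in S}X_i,\qquad p_S=\E X_S,\qquad \pi_S=\prod_{i\in S}p_i .
\]
The system is \emph{$r$-wise independent} if $p_S=\pi_S$ whenever
$|S|\le r$, that is, if any $r$ of the $X_i$ are independent. Set
\[
l_k=\PP(\tau\le k),\qquad l_k^*=\prod_i(1-p_i^k),\qquad
d_k=|l_k-l_k^*|,\qquad \lambda_k=\sum_ip_i^k .
\]
Thus $\lambda_k$ is the expected number of survivors after $k$ words.
Since $T=\sum_{k\ge0}(1-l_k)$ and $T^*=\sum_{k\ge0}(1-l_k^*)$, we have
\[
|T-T^*|\le D:=\sum_{k\ge1}d_k .
\]
All our upper bounds on $|T-T^*|$ will be proved for $D$.

From now on the system is $r$-wise independent, with $r\ge2$. The
letter $C$ denotes constants depending only on $r$ (and on $f$, in
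Section \ref{random}). We abbreviate $\omega_k=k^{1-r}\log^rk$, and
write $e_r$ for the $r$-th elementary symmetric function.

\section{Previous results}\label{prev}
With no assumption on correlations, Rivin \cite{riv1} showed that
$1/q_1\le T\le\sum_i1/q_i$. His sharper results come from the
inclusion-exclusion formula
\begin{equation}\label{incl}
T=\sum_{S\ne\emptyset}\frac{(-1)^{|S|-1}}{1-p_S},
\end{equation}
which holds for every system, by putting $p_S=\pi_S$. (His sums over
$k$ start at $1$, so his expression is smaller than ours by $1$.)
Suppose that the overlaps are drawn from a distribution $\mathcal F$
as in Theorem \ref{C}, with moments $m_k$ and moment zeta function
$\zeta_{\mathcal F}(s)=\sum_{k\ge1}m_k^s$. For $\beta>0$ he obtains
\begin{equation}\label{zeta}
\E T^*=1-\sum_{k=1}^n(-1)^k\binom nk\zeta_{\mathcal F}(k),
\end{equation}
and shows that this has order $n^{1/(1+\beta)}$; see also \cite{riv2}.

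The time $\tau$ is also the time needed to cover a finite set by
independent copies of a random subset. Aldous \cite{aldous} gave a
general criterion for such a time to be concentrated. The work closest
to ours is that of Falgas-Ravry, Larsson and Markstr\"om \cite{flm},
who use the second moment method to locate $\tau$ under bounds on pair
correlations. For example, their Corollary 3.5 gives
$\tau=(1+o(1))\log n/\log(1/p)$ with high probability, for equal
overlaps $p$ bounded away from $0$ and pairwise negative correlations.
Their hypotheses on pairs are weaker than ours, and their conclusions
under those hypotheses concern concentration. We are not aware of
earlier sharp additive bounds under bounded independence.

The probability of a \emph{single} intersection of $r$-wise
independent events has been studied at length; see
\cite{ln,eglnv,bgp}. It is determined to within $2^{-\Omega(r)}$
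\cite{eglnv}, and for fixed $r$ the worst error is a positive
constant. There is a similar barrier for minwise hashing \cite{pt}.
The events ``$R_i$ survives $k$ words'' are in general only $r$-wise
independent, so this theory bounds $d_k$ by a constant. Theorem
\ref{B} says that intersecting many independent words removes this
constant error exactly when $r\ge4$.

Our proofs use two classical devices: Lindeberg's method of replacing
one variable at a time, and the cancellation behind Whitney's broken
circuit theorem \cite{whitney}. The examples are built from the
standard $r$-wise independent families (polynomials, affine functions
and parity); see \cite{joffe,bgp}.

\section{General bounds}\label{general}
We first record some elementary facts.

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(a)] Both $l_k$ and $l_k^*$ are at most $1/\lambda_k$. Moreover
$l_k^*\le e^{-\lambda_k}$, and both $1-l_k$ and $1-l_k^*$ are at most
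$\lambda_k$.
\item[(b)] Deleting a set $S$ of concepts increases each of $l_k$ and
$l_k^*$ by an amount between $0$ and $\sum_{i\in S}p_i^k$.
\item[(c)] If $1\le m\le\min(r,n)$, both $l_k$ and $l_k^*$ are at most
$(kq_m)^m$.
\end{enumerate}
\end{lemma}
\begin{proof}
The survival events are $r$-wise independent. So the number of
survivors has variance at most $\lambda_k$, and Chebyshev's inequality
gives the first claim. The rest of (a) and (b) follows from
$1-x\le e^{-x}$ and the union bound. For (c), consider only
$R_1,\dots,R_m$.
\end{proof}

The next lemma measures the effect of dependence within one word.

\begin{lemma}\label{oneword}
Let $a\in[0,1]^n$, $A=\sum a_i$, $M=(\sum a_iq_i)/(1+A)$, and
\[
\Gamma(a)=\Bigl|\E\prod_i(1-a_iX_i)-\prod_i(1-a_ip_i)\Bigr| .
\]
Then $\Gamma(a)\le Ce_r(a_1q_1,\dots,a_nq_n)$ and $\Gamma(a)\le CM^r$.
If $n\ge r$, then also
\begin{equation}\label{third}
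\Gamma(a)\le C\prod_{i=1}^r\bigl(q_i+(1-a_i)M\bigr).
\end{equation}
\end{lemma}
\begin{proof}
Put $\xi_i=1-X_i$ and $F(\xi)=\prod(1-a_i+a_i\xi_i)$. Let $P(\xi)$ be
the sum of the monomials of $F$ of degree less than $r$. We claim that
\begin{equation}\label{taylor}
0\le F(\xi)-P(\xi)\le C\,\frac{e_r(a_1\xi_1,\dots,a_n\xi_n)}{(1+A)^r}.
\end{equation}
Fix $\xi$, let $K=\{i:\xi_i=1\}$ and $A_K=\sum_{i\in K}a_i$, and write
$e_r$ for the numerator in (\ref{taylor}). If a random set $B$
contains each $i$ independently with probability $a_i$, then
\[
F(\xi)-P(\xi)=\PP(B\subseteq K,\ |B|\ge r)\le e^{-(A-A_K)}\min(1,e_r).
\]
This proves (\ref{taylor}) if $A\le4r$ or $A_K\le A/2$. Otherwise
$r!\,e_r\ge(A_K-r)^r\ge(A/4)^r$, and (\ref{taylor}) follows from
$F-P\le1$.

The expectations of $P$ and $e_r$ are the same as under full
independence. Hence
$\Gamma(a)\le Ce_r(a_1q_1,\dots,a_nq_n)/(1+A)^r$, which gives the
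first two bounds. The argument also works for $r=1$, and the bounds
are trivial for $r=0$.

For (\ref{third}), expand the first $r$ factors of $F$ as
\[
\sum_{B\subseteq\{1,\dots,r\}}\ \prod_{i\in B}a_i\xi_i
\prod_{i\le r,\ i\notin B}(1-a_i).
\]
Given that $\xi_i=1$ for all $i\in B$, any $r-|B|$ of
$X_{r+1},\dots,X_n$ are still independent, with unchanged means. The
value of $M$ for these last $n-r$ coordinates is at most $(r+1)M$. By
the second bound, the term indexed by $B$ contributes at most
\[
CM^{r-|B|}\prod_{i\in B}q_i\prod_{i\le r,\ i\notin B}(1-a_i)
\]
to $\Gamma(a)$. Summing over $B$ gives (\ref{third}).
\end{proof}

\begin{theorem}\label{hybrid}
We have $d_k\le Ckq_n^r$. If $k\ge4$, $n\ge r$ and
$\Lambda=\lambda_{\lfloor k/2\rfloor}$, then also
\begin{align}
d_k&\le Ck^{1-r}\log^r(1+\Lambda),\label{hb}\\
d_k&\le Ckq_r^r\log^r\bigl(2+\Lambda+1/(kq_r)\bigr).\label{hc}
\end{align}
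\end{theorem}
\begin{proof}
Start with $k$ words having independent coordinates, and replace them
in order by words from our system. The $t$-th replacement changes the
probability of learning by at most $\E\Gamma(a)$, where
\[
a_i=p_i^{k-t}\,\mathbf 1\{R_i\text{ survives the first $t-1$ words}\}.
\]
The $a_i$ are $r$-wise independent, and $\E a_i=p_i^{k-1}$. Since
$M\le q_n$, the first claim follows from Lemma \ref{oneword}.

For $k\ge4$ we have $p_i^{k-1}\le p_i^{\lfloor k/2\rfloor}e^{-kq_i/4}$.
Therefore
\[
\E e_r(a_1q_1,\dots,a_nq_n)\le\Bigl(\sum q_ip_i^{k-1}\Bigr)^r
\le(4\Lambda/k)^r,
\]
which proves (\ref{hb}) when $\Lambda\le1$. Next let $y\ge1$ and
$u=4y/k$. We have $M\le u+\sum_{q_i>u}a_iq_i$. The last sum has
expectation at most $\Lambda ue^{-y}$, because $qe^{-kq/4}$ decreases
for $q\ge4/k$. By Markov's inequality,
\begin{equation}\label{tail}
\PP(kM>8y)\le\Lambda e^{-y}\qquad(y\ge1).
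\end{equation}
Hence $\E(kM)^r\le C\log^r(2+\Lambda)$, which proves (\ref{hb}) when
$\Lambda>1$.

For (\ref{hc}), put $\theta=\min(1,kq_r)$ and
$y=1+\log(1+\Lambda)+r\log(1/\theta)$, and consider
$\prod_{i\le r}(kq_i+(1-a_i)kM)$. Its expectation over the event
$\{kM\le8y\}$ is at most $(9ykq_r)^r$, since $a_1,\dots,a_r$ are
independent and $\E(1-a_i)\le kq_i$. By (\ref{tail}) we have
$\PP(kM>8y+8s)\le\theta^re^{-s}$ for $s\ge0$. So the complementary
event contributes at most $C\theta^r(kq_r+y)^r\le C(ykq_r)^r$. Now
(\ref{third}) gives $\E\Gamma(a)\le C(yq_r)^r$, as required.
\end{proof}

\section{Concepts which are easy to eliminate}\label{easy}
Fix $k$, and put
\[
J=\lceil10r\log k\rceil,\qquad Q=\frac{40r\log k}{k}.
\]
Call $i$ \emph{slow} if $q_i\le Q$, and \emph{fast} otherwise. If all
the concepts are slow, Theorem \ref{hybrid} gives $d_k\le C\omega_k$.
A fast concept survives with probability at most
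$\varepsilon=k^{-40r}$, but there may be arbitrarily many of them. We
show that they can be treated as independent.

\begin{theorem}\label{key}
Let $k\ge2$, and let $j$ be an integer with $1\le j\le J$. Suppose
that either $r\ge4$ or $q_n\le1/(4j)$. Then
$d_k\le C(e^{-j/10}+\omega_k)$.
\end{theorem}

\begin{proof}
We may take $k$ large in terms of $r$. In particular $jQ\le1/4$,
$j+1\le k/2$, and $kj^2Q^2$ is as small as we wish.

We may also assume that $\lambda_k\le j/10$. Otherwise, delete
concepts one at a time until this first holds. The smaller system has
$l_k^*\le e^{1-j/10}$, so the theorem for that system bounds both its
$l_k$ and its $l_k^*$ by $C(e^{-j/10}+\omega_k)$. By Lemma
\ref{basic}(b), the same bounds hold for the original system. We thus
have
\begin{equation}\label{mass}
\sum_S\pi_S^k\le e^{\lambda_k}\le2k^r,\qquad
\sum_{|S|=j}\pi_S^k\le\frac{\lambda_k^j}{j!}\le e^{-j}.
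\end{equation}

Form a new system by keeping the joint law of the slow coordinates,
and making the fast ones independent of them and of each other. Denote
its quantities by primes. Theorem \ref{hybrid}, applied to the slow
concepts, gives $|l_k'-l_k^*|\le CkQ^r\le C\omega_k$. It remains to
prove
\begin{equation}\label{goal}
|l_k-l_k'|\le C(e^{-j}+k^{-r}).
\end{equation}

\smallskip\noindent\emph{Step 1: conditional overlaps.}
Suppose that $\mu=\sum_{b\in B}q_b\le1/4$ and $i\notin B$. Then $p_B$
and $\pi_B$ are at least $3/4$. By pairwise independence,
$\PP(X_i=0,X_B=1)\ge q_i(1-\mu)$, while $\PP(X_i=1,X_B=1)\le p_i$.
Hence
\begin{equation}\label{cond}
\PP(X_i=1\mid X_B=1)\le\frac{p_i}{1-\mu q_i}\le p_ie^{2\mu q_i}
\le p_i^{1/2}.
\end{equation}
Adding the slow elements of $S$ one at a time, we get
$p_S'\le\pi_Se^{2j^2Q^2}$, and so $(p_S')^k\le2\pi_S^k$, whenever
$|S|\le j$.

\smallskip\noindent\emph{Step 2: regular sets.}
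Put $\delta=k^{-3r}$, $\rho_S=p_S/\pi_S$ and
$S_{<i}=\{b\in S:b<i\}$. Call $S$ \emph{regular} if $|S|\le j$ and
\[
|\rho_{S_{<i}\cup\{i\}}-\rho_{S_{<i}}|\le\delta\rho_{S_{<i}}
\qquad\text{for every fast }i\in S.
\]
Initial segments of regular sets are regular. The slow indices precede
the fast ones, so a regular set satisfies
$(1-\delta)^j\le p_S/p_S'\le(1+\delta)^j$. With Step 1 this gives, for
regular $S$,
\begin{equation}\label{reg}
\tfrac12\le\rho_S\le3^{1/k}\le2,\qquad
|p_S^k-(p_S')^k|\le Cjk\delta\,\pi_S^k .
\end{equation}
Call $(S,i)$ a \emph{bad pair} if $S$ is regular, $|S|<j$, $i$ exceeds
every element of $S$, and $S\cup\{i\}$ is not regular. In a bad pair
$i$ is fast, and $|\rho_{S\cup\{i\}}-\rho_S|>\delta/2$.

\smallskip\noindent\emph{Step 3: inclusion-exclusion over regular sets.}
Let $V$ be the set of survivors, and consider the sum of $(-1)^{|S|}$
over the regular subsets $S$ of $V$. If $V$ is empty, the sum is $1$.
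Otherwise let $i=\max V$, and cancel each regular set containing $i$
against the same set with $i$ removed. A set $S$ which remains either
has $|S|=j$ or forms a bad pair with $i$. Taking expectations,
\[
\Bigl|l_k-\sum_{S\text{ regular}}(-1)^{|S|}p_S^k\Bigr|
\le\sum_{\substack{S\text{ regular}\\|S|=j}}p_S^k
+\sum_{(S,i)\text{ bad}}p_{S\cup\{i\}}^k .
\]
The same inequality holds for the primed system, with the same
families of regular sets and bad pairs. Put
$w(S,i)=p_{S\cup\{i\}}^k+(p_{S\cup\{i\}}')^k$. By (\ref{mass}) and
(\ref{reg}),
\begin{equation}\label{sieve}
|l_k-l_k'|\le C(e^{-j}+k^{-r})+\sum_{(S,i)\text{ bad}}w(S,i).
\end{equation}

\smallskip\noindent\emph{Step 4: two kinds of bad pairs.}
Let $Z_i=X_i/p_i-1$ and $W_S=X_S/\pi_S=\prod_{b\in S}(1+Z_b)$. Then
$\E Z_i=0$, $\E Z_i^2\le1/p_i$ and $\E W_S^2=\rho_S/\pi_S$. Define
\[
\gamma(S,i)=\E(W_SZ_i),\qquad g(U,a,i)=\E(W_UZ_aZ_i),
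\]
so that $\gamma(S,i)=\rho_{S\cup\{i\}}-\rho_S$ for $i\notin S$. Given a
bad pair $(S,i)$, let $B=\{b\in S:q_b\le1/(4j)\}$. This is an initial
segment of $S$ containing all its slow elements, and Step 1 applies to
it. Telescoping the product $W_S$ gives
\begin{equation}\label{tele}
\gamma(S,i)=\gamma(B,i)+\sum_{a\in S\setminus B}g(S_{<a},a,i).
\end{equation}
Put $\eta=\delta/(4j)$. The pair is of the \emph{first kind} if every
term of the last sum has absolute value at most $\eta$, and of the
\emph{second kind} otherwise.

\smallskip\noindent\emph{Step 5: pairs of the first kind.}
Here $|\gamma(S,i)-\gamma(B,i)|\le\delta/4$, and so
$|\gamma(B,i)|\ge\delta/4$. Regularity gives
$\rho_S\le(1+\delta)^j\rho_B$. Hence, by (\ref{cond}) and (\ref{reg}),
\[
\rho_{S\cup\{i\}}\le\rho_{B\cup\{i\}}+Cj\delta
\le3^{1/k}p_i^{-1/2}(1+Cj\delta).
\]
It follows that
$w(S,i)\le C\pi_S^kp_i^{k/2}\le C\varepsilon^{1/4}\pi_S^kp_i$. The
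$Z_i$ are orthogonal, so Bessel's inequality gives
\[
\sum_ip_i\gamma(B,i)^2\le\E W_B^2\le3 .
\]
For fixed $S$, the sum of $p_i$ over the pairs of the first kind is
therefore at most $48/\delta^2$. By (\ref{mass}), all these pairs
contribute at most $Ck^r\delta^{-2}\varepsilon^{1/4}\le Ck^{-r}$ to
(\ref{sieve}).

\smallskip\noindent\emph{Step 6: pairs of the second kind.}
If $q_n\le1/(4j)$, then $B=S$ and there are no such pairs. So suppose
that $r\ge4$. Then the products $Z_aZ_i$, $a<i$, are orthogonal. For
every regular $U$, Bessel's inequality gives
\begin{equation}\label{bessel}
\sum_{a<i}p_ap_i\,g(U,a,i)^2\le\E W_U^2\le2/\pi_U .
\end{equation}
Given a pair of the second kind, choose $a$ so that the term
$g=g(U,a,i)$ of (\ref{tele}), with $U=S_{<a}$, has the largest
absolute value. Write $S$ as a disjoint union $U\cup\{a\}\cup U'$. We
have $|\gamma(B,i)|\le\E|Z_i|/\pi_B\le3$ and $|g|>\eta$, so
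\[
\PP(X_i=1\mid X_S=1)=p_i\Bigl(1+\frac{\gamma(S,i)}{\rho_S}\Bigr)
\le p_i(7+2j|g|)\le8p_i\,g^2/\eta^2 .
\]
The right side also bounds the $k$-th power of this probability, and
it bounds $p_i^k$. Thus $w(S,i)\le C\pi_S^kp_ig^2/\eta^2$.

The elements of $U$ precede $a$, so $\pi_U\ge p_a^j$. Since $a$ is
fast,
\[
p_a^k\le p_a^{k-j-1}\pi_Up_a\le\varepsilon^{1/2}\pi_Up_a .
\]
Consequently
\[
w(S,i)\le C\eta^{-2}\varepsilon^{1/2}\,\pi_U^k\,\pi_{U'}^k\cdot
\pi_U\,p_ap_i\,g(U,a,i)^2 .
\]
Sum first over $a$ and $i$, using (\ref{bessel}), and then over $U$
and $U'$, using (\ref{mass}). The total is at most
$Ck^{2r}\eta^{-2}\varepsilon^{1/2}\le Ck^{-r}$. This proves
(\ref{goal}).
\end{proof}

Taking $j=J$ gives the upper bound of Theorem \ref{B}.

\begin{corollary}\label{fourwise}
If $r\ge4$, then $d_k\le C\omega_k$ for all $k\ge2$.
\end{corollary}

For smaller $r$ this estimate can fail, but the total excess is
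bounded.

\begin{corollary}\label{except}
For any $r\ge2$ there are numbers $b_k\ge0$ with $\sum_kb_k\le C$ such
that $d_k\le C\omega_k+b_k$ for all $k\ge2$.
\end{corollary}
\begin{proof}
For $j\ge1$ put $\lambda_{k,j}=\sum_{q_i>1/(4j)}p_i^k$ and
$I_j=\{k:e^{-j}<\lambda_{k,j}<e^j\}$. Since
$\lambda_{k+1,j}\le e^{-1/(4j)}\lambda_{k,j}$, we have
$|I_j|\le8j^2+1$.

If $j\le J$ and $k\notin I_j$, then $d_k\le C(e^{-j/10}+\omega_k)$.
Indeed, when $\lambda_{k,j}\ge e^j$ this follows from Lemma
\ref{basic}(a). When $\lambda_{k,j}\le e^{-j}$, we delete the concepts
with $q_i>1/(4j)$ by Lemma \ref{basic}(b), and apply Theorem
\ref{key}.

Given $k$, use the largest such $j$, or the trivial bound with $j=0$
if there is none. Either $j=J$ or $k\in I_{j+1}$. So we may take
$b_k=C\sum_{j\ge1}e^{-j/10}\mathbf 1\{k\in I_j\}$.
\end{proof}

\section{$r=3$}\label{three}
In this case $\sum\omega_k$ converges, so Corollary \ref{except} gives
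$D\le C$. The following example shows that the error need not tend to
zero. It also proves the first case of Theorem \ref{B}.

\begin{example}\label{affine}
Index the concepts by $x\in\mathbb F_2^d$. A word is a uniformly
random affine function $\mathbb F_2^d\to\mathbb F_2$, and it refers to
the points at which it vanishes. Any three distinct points are
affinely independent, so the system is $3$-wise independent, with all
overlaps $1/2$.

Suppose that the survivors form an affine subspace of dimension $m$.
The next word eliminates none of them with probability $2^{-m-1}$, and
all of them with the same probability. Otherwise it lowers the
dimension by one. The expected remaining time $t_m$ therefore
satisfies $t_0=2$ and
\[
(1-2^{-m-1})t_m=1+(1-2^{-m})t_{m-1}.
\]
Hence $T=(d+1)/(1-2^{-d-1})=d+1+o(1)$. On the other hand,
$l_k^*\le\exp(-2^{d-k})$ gives
\[
T^*-(d+1)\ge\sum_{m\ge1}\bigl(1-e^{-2^{-m}}\bigr)
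-\sum_{m\ge0}e^{-2^m}>0.85-0.53 .
\]
Thus $T^*-T>0.3$ for all large $d$.

Now fix $k\ge1$ and take $d=k+3$. The first $k-1$ words all lower the
dimension with probability at least $1-\sum_{m\ge5}2^{-m}=15/16$. The
next word then eliminates all the survivors with probability $1/32$.
So $l_k\ge15/512$, while $l_k^*\le e^{-8}$, and $d_k>1/40$.
\end{example}

\section{$r=2$}\label{two}
Summing Corollary \ref{except} would now lose a logarithm, so we use
it only near the time at which few survivors are left. We may assume
$n\ge2$. Put $t=T^*+10$, so that $q_1\ge1/t$. Markov's inequality
gives $l^*_{\lceil2t\rceil}\ge1/2$, whence
$\lambda_{\lceil2t\rceil}\le1$. Let $h\le\lceil2t\rceil$ be the least
$k\ge0$ with $\lambda_k\le\log t$. We split $D$ into four sums.
\begin{itemize}
\item For $k>t^2$ we have $d_k\le\lambda_k\le e^{3-k/t}$. These terms
contribute at most $C$.
\item For $2h+4\le k\le t^2$, Eq.~(\ref{hb}) gives
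$d_k\le C(\log\log t)^2/k$. These terms contribute at most
$C\log t\,(\log\log t)^2$.
\item The terms with $(h-1)/2\le k<2h+4$ contribute at most
$C\log^2t$, by Corollary \ref{except}.
\item For $k<(h-1)/2$, put $k'=h-1-k$, which lies in the previous
range. Since $k'<h$, we have $l^*_{k'}\le1/t$. By monotonicity,
$d_k\le\max(l_{k'},l^*_{k'})\le d_{k'}+1/t$. So these terms also
contribute at most $C\log^2t$.
\end{itemize}
This proves $D\le C\log^2(1+T^*)$.

The next example shows that this bound is sharp, and so is Corollary
\ref{fourwise}. As in the ``coupon collector with lottery'' of
\cite[Example 2.3]{flm}, a rare word eliminates everything at once.

\begin{example}\label{poly}
Let $n\ge r$ be prime, and index the concepts by $\mathbb F_n$. A word
is a uniformly random polynomial of degree less than $r$, and it
eliminates its zeros. The system is $r$-wise independent, with all
$q_i=1/n$. The zero polynomial has probability $n^{-r}$.

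Given a large $k$, choose $n$ between $2k/\log k$ and $4k/\log k$.
Then $\lambda_k\ge k^{1/3}$, so $l_k^*\le\exp(-k^{1/3})$, whereas
\[
l_k\ge1-(1-n^{-r})^k\ge\tfrac12kn^{-r}\ge\tfrac12\,4^{-r}\omega_k .
\]
This completes the proof of Theorem \ref{B}.

Now let $r=2$, and write $H_n=1+\frac12+\dots+\frac1n$. A nonzero word
eliminates at most one concept, and each given concept with
conditional probability $1/(n+1)$. If only nonzero words were used,
the learning time $\sigma$ would thus have mean $s=(n+1)H_n$. The true
learning time is distributed as the minimum of $\sigma$ and an
independent geometric variable of mean $n^2$. By Jensen's inequality,
\[
T=n^2\,\E\bigl(1-(1-n^{-2})^\sigma\bigr)
\le n^2\bigl(1-(1-n^{-2})^s\bigr)=s-\tfrac12H_n^2+o(1).
\]
A geometric variable is the ceiling of an exponential one, so
$(n-1)H_n\le T^*\le nH_n+1$. We conclude that
\[
T^*-T\ge\bigl(\tfrac12-o(1)\bigr)\log^2T^* .
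\]
\end{example}

\section{$r\ge4$}\label{four}
For the upper bound it is enough to take $r=4$, so that
$\omega_k=k^{-3}\log^4k$. We first improve Corollary \ref{fourwise} by
using the fact that $R_1$ is unlikely to be eliminated early.

\begin{lemma}\label{relative}
For $k\ge4$ we have $d_k\le Ckq_1\omega_k$. Consequently $D\le Cq_1$.
\end{lemma}
\begin{proof}
By Corollary \ref{fourwise} we may assume that $kq_1\le1$. Call a word
\emph{special} if it is drawn conditionally on $X_1=0$. In a special
word, $X_2,\dots,X_n$ are $3$-wise independent, with unchanged means.
Let $G_m$ be the probability that $m$ special words and $k-m$ ordinary
words eliminate $R_2,\dots,R_n$. Inclusion-exclusion over the words
which eliminate $R_1$ gives
\[
l_k=\sum_{m=1}^k(-1)^{m-1}\binom km q_1^mG_m .
\]
The same formula holds for $l_k^*$, with
$G^*=\prod_{i\ge2}(1-p_i^k)$ in place of each $G_m$. Since
$\binom kmq_1^m\le kq_1/m!$, it suffices to prove that
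$|G_m-G^*|\le Cm^3\omega_k$. This is trivial for $m>k/2$, so let
$m\le k/2$.

Condition on the special words, and apply Corollary \ref{fourwise} to
the concepts which survive them. At a cost of $C\omega_k$, this
replaces all the ordinary words by words with independent coordinates.
Next replace the special words one at a time, as in Theorem
\ref{hybrid}. Each replacement costs an average of quantities
$\Gamma(a)$, for a $3$-wise independent word and vectors with
$a_i\le p_i^{k/2}$.

To bound such a $\Gamma(a)$, consider the indices with
$q_i>12(\log k)/k$, for which $a_i\le k^{-6}$. The product of their
factors $1-a_iX_i$ is $e^{-Y}$, where $Y=\sum c_iX_i$ and
$0\le c_i\le2k^{-6}$. Under both of the laws being compared, $Y$ has
the same mean $\mu$, and variance at most $2k^{-6}\mu$. By convexity,
$|e^{-Y}-e^{-\mu}|\le|Y-\mu|/\max(1,\mu)$. So replacing $e^{-Y}$ by
the constant $e^{-\mu}$ costs at most $Ck^{-3}$. The remaining indices
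have $M\le12(\log k)/k$, and Lemma \ref{oneword} gives
$\Gamma(a)\le Ck^{-3}\log^3k$. Thus $|G_m-G^*|\le Cm\omega_k$.

The bound on $D$ follows, because $\sum k\omega_k$ converges and
$d_k\le3q_1$ for $k\le3$.
\end{proof}

We can now prove that $D\le C/t$, where $t=T^*$. By the lemma, we may
assume that $t$ is large and that $q_1>12/t$. We may also assume that
$n>4$, since otherwise $D=0$.

If $q_4\le t^{-0.9}$, then Lemma \ref{basic}(c) and Corollary
\ref{fourwise} give
\[
D\le\sum_{k\le t^{0.52}}(kq_4)^4+C\sum_{k>t^{0.52}}\omega_k
\le t^{-1}+Ct^{-1.04}\log^4t\le C/t .
\]
If $q_4>t^{-0.9}$, put $h=\lceil t/4\rceil$. By the union bound,
\[
t\le\frac3{q_1}+2h+\sum_{i\ge4}\sum_{k\ge2h}p_i^k
\le\frac{3t}4+2+\lambda_h\frac{e^{-hq_4}}{q_4}.
\]
As $hq_4\ge t^{0.1}/4$, this forces $\lambda_h\ge t^2$. Lemma
\ref{basic}(a) now gives $d_k\le t^{-2}$ for $k\le h$, and so
$D\le h/t^2+C\sum_{k>h}\omega_k\le C/t$.

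No fixed degree of independence does better, as we now show. This
completes the proof of Theorem \ref{A}.

\begin{example}
Take $r+1$ concepts whose indicators are uniformly distributed over
the vectors with an even number of zeros. Add one concept, independent
of these, with overlap $1-q$. The system is $r$-wise independent, and
$T^*\ge1/q$. Only two terms of Eq.~(\ref{incl}) differ from their
values under independence, and they give
\[
|T-T^*|=\phi(2^{-r})-\phi(2^{-r-1}),\qquad
\phi(x)=\frac1{1-x}-\frac1{1-(1-q)x}.
\]
The function $\phi(x)/x$ is increasing and at least $q$. Hence
$|T-T^*|\ge2^{-r-1}q\ge2^{-r-1}/T^*$, and we may let $q\to0$.
\end{example}

\section{Random overlaps}\label{random}
We prove Theorem \ref{C}. Put $\alpha=1+\beta$ and $N=n^{1/\alpha}$,
and write $O_P$ for a bound in probability. An overlap exceeds $1-x$
with probability asymptotic to $cx^\alpha/\alpha$. It follows that
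$Nq_{r+1}$ and $1/(Nq_1)$ are $O_P(1)$, and that
\begin{equation}\label{moments}
\E\lambda_k=nm_k\le C\bigl(N/(k+1)\bigr)^\alpha .
\end{equation}

\subsection*{The upper bound}
The estimates below depend only on the overlaps, so they hold for all
the systems in question at once. For $k\le3$ we have
$d_k\le(3q_r)^r$. For $4\le k\le N$ we use (\ref{hc}). With
$s=\min(1/2,1/(2\alpha))$, it gives
\[
\sum_{4\le k\le N}d_k\le CNq_r^r\sum_{4\le k\le N}
\left(1+\lambda_{\lfloor k/2\rfloor}^s+(kq_r)^{-1/2}\right).
\]
By (\ref{moments}) and Jensen's inequality,
$\E\lambda_{\lfloor k/2\rfloor}^s\le C(N/k)^{1/2}$. So the sum on the
right is $O_P(N)$, and the whole expression is $O_P(N^{2-r})$.

For $k>N$ we use (\ref{hb}), together with
$\lambda_{h+m}\le p_1^m\lambda_h$. This gives
\[
\sum_{k>N}d_k\le CN^{1-r}\sum_{k>N}\lambda_{\lfloor k/2\rfloor}^r
\le CN^{1-r}\,\frac{\lambda_{\lfloor N/2\rfloor}^r}{q_1}
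=O_P(N^{2-r}).
\]

\subsection*{The lower bound}
Consider the event
\[
\frac1{LN}\le q_1\le q_{r+1}\le\frac LN,\qquad
\lambda_{\lceil LN\rceil}\le\frac12 .
\]
By choosing the constant $L$ large, we can make its probability as
close to $1$ as we wish for all large $n$. We work on this event.

Start from independent concepts and put $\kappa=q_1^r/2$. Add
$(-1)^{x_1+\dots+x_{r+1}}\kappa$ to the probability that
$(X_1,\dots,X_{r+1})=x$, for each $x\in\{0,1\}^{r+1}$, and keep the
other coordinates independent of these and of each other. For large
$n$ every $x\ne0$ had probability at least $\kappa$, so we obtain a
probability distribution. The perturbation vanishes when summed over
any one coordinate, so the new system is $r$-wise independent.

Write $\pi=p_1\cdots p_{r+1}$. Inclusion-exclusion over the first
$r+1$ concepts gives, for every $k\ge1$,
\begin{align*}
l_k-l_k^*&=(-1)^{r+1}\left[\bigl(\pi+(-1)^{r+1}\kappa\bigr)^k-\pi^k\right]
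\prod_{i>r+1}(1-p_i^k)\\
&\ge k\kappa(\pi-\kappa)^{k-1}\,l_k^*\ \ge\ 0 .
\end{align*}
For $LN\le k\le2LN$ we have $l_k^*\ge1/2$. Also
$\pi-\kappa\ge1-(r+2)L/N$, so in this range $(\pi-\kappa)^{k-1}$ is
bounded below in terms of $L$ and $r$. Summing over the range gives
$T^*-T\ge c(L,r)N^{2-r}$, with $c(L,r)>0$. This proves Theorem
\ref{C}.

\section{The comparison with independent concepts}\label{compare}
The table collects the orders of the worst errors made by treating
$r$-wise independent concepts as independent. Each entry is both an
upper and a lower bound.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|ccc}
 & r=2 & r=3 & r\ge4\\ \hline
T,\text{ arbitrary overlaps} & \log^2T^* & 1 & 1/T^*\\
l_k,\text{ arbitrary overlaps} & 1 & 1 & k^{1-r}\log^rk\\
T,\text{ random overlaps} & 1 & n^{-1/\alpha} & n^{(2-r)/\alpha}
\end{array}
\]
In the random model of \cite{riv1}, where $T^*$ has order
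$n^{1/\alpha}$, pairwise independence thus fixes the expected learning
time to within $O_P(1)$ words, and no better. Under three-wise
independence our bound is deterministic, so it may be averaged over
the overlaps. For $\beta>0$, Eq.~(\ref{zeta}) then becomes
\[
\E T=-\sum_{k=1}^n(-1)^k\binom nk\zeta_{\mathcal F}(k)+O(1),
\]
with an absolute constant in the error term. An error of this size is
already incurred in \cite{riv1} on passing from this sum to an
integral. So three-wise independence gives that asymptotic formula
with no loss of precision, although for $k\ge4$ it need not determine
the terms of Eq.~(\ref{incl}) from which $\zeta_{\mathcal F}(k)$
arose.

\end{document}
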